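# OVERTRAINING AT NEAR-MAXIMAL MARGIN FOR VOTES OF RECTANGLES AND SMALL DECISION TREES

Claude

*Autonomous unpublished manuscript*

We will study the test error of a vote of weak models which fits overlapping classes perfectly. The $n$ training points are drawn independently from a bounded density in a fixed dimension $d\ge2$. The weak models are rectangles (put $q=d$) or decision trees of a fixed depth $k\ge2$ (put $q=\min(k,d)$). We show that the largest attainable margin is of order $(\log n)^{q-1/2}/n$, and that this order is attained by a vote with the same margin at every training point. We then show that, with probability tending to 1, *every* vote whose margin is within a fixed factor of the largest has test error bounded away from the Bayes error. In particular, AdaBoost with optimal or nearly optimal choices of such trees is inconsistent when run for $n^2$ or more rounds. When $q=d$ the threshold is sharp: at the price of a large constant factor in the margin, there exist perfectly fitting votes with error as close as desired to the Bayes error.

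*Key words and phrases.* Pattern recognition, stochastic discrimination, boosting, overtraining, discrepancy.

**1. Introduction.** It has long been observed that a vote among many simple classifiers can be trained until it fits every training point, and then trained further, with no visible harm on test data. Kleinberg [12] built his theory of stochastic discrimination around this observation. His weak models are "enriched," in that they favor one class slightly, and "uniform," in that they cover the training points of each class equally often. Under an ideal assumption relating training and test sets, he proved that their vote does equally well on both. He also reported reaching the Bayes rate on a problem with overlapping classes, and he proposed the analysis of such nonideal problems for further research.

When classes overlap, a rule with no training errors cannot do equally well on test data. The real question is whether its test error can still approach the Bayes error. This would happen if the vote fitted each misleading training point within a tiny region and left the rest of the feature space alone. Wyner, Olson, Bleich and Mease [25] have offered just this mechanism as an explanation for the success of AdaBoost [6].

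We will answer the question for rectangles and for trees of fixed depth. Suppose that the features have a bounded density, that the classes overlap, and that the number $q$ of features which a weak model can combine is at least 2. Put
$$\gamma_n=\frac{(\log n)^{q-1/2}}{n}.$$
The best margin on $n$ training points is then of order $\gamma_n$, with or without uniformity (Theorem 1). Every vote with margin at least $a\gamma_n$, where $0<a\le1$, has error exceeding the Bayes error by at least $e^{-C/a^2}$ (Theorem 2). If $q$ equals the dimension, the excess can be made small by taking $a$ small (Theorem 3). Thus harmless fits of the noise exist, but any method which comes within a constant factor of the best margin is inconsistent. AdaBoost, run long enough with nearly optimal weak models, is such a method (Theorem 4). Each of these statements holds with probability tending to 1.

The results are asymptotic, with dimension and tree depth fixed, and the guaranteed excess may be numerically small. They do not cover stumps ($q=1$) or trees which grow with $n$. Nor do we prove that greedy tree growing meets the hypothesis of Theorem 4.

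We begin with an example in the plane, along with some discussion of earlier work. We then give the proofs, and close with a geometric interpretation.

**2. An example.** The overlapping problem of [12] has two Gaussian classes in the plane, with rectangles as weak models. Applying the distribution function of a wider Gaussian to each coordinate maps rectangles to rectangles and gives a bounded density on the unit square. We want a combination $f$ of rectangles which equals $+1$ or $-1$ at each training point, according to its class. The margin is the reciprocal of the total weight used.

One solution starts with a good approximation to the Bayes rule and gives each misclassified training point a tiny rectangle of its own. This does no harm on test data, and its weight is of order $n$.

There is a cheaper solution. Consider the dyadic rectangles of area about $(\log n)/n$. They come in about $\log n$ shapes, so there are about $n$ of them. Put a tent function on each, and choose the heights so as to fit the labels. Representing this sum directly by rectangles costs about $n/\log n$. However, each tent is the integral of a Haar function, and *multiplying* the contributions of the different shapes, instead of adding them, gives nearly the same function at a cost smaller by $\sqrt{\log n}$. The weight is now $n/(\log n)^{3/2}$.

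At this weight the vote has no capacity to spare. We will show that any combination this light can be approximated, on training and test points alike, by a function described with $O(n)$ bits. But it takes on the order of $n\log(1/\delta)$ bits to describe a region of probability $\delta$ containing a fixed fraction of the training points. The region on which the vote follows the misleading points therefore cannot be very small.

Some historical comments are in order. The margin bounds of Schapire, Freund, Bartlett and Lee [21] are vacuous for margins below $n^{-1/2}$, and so say nothing here. AdaBoost with a sufficiently rich family of weak models is consistent if stopped early (Bartlett and Traskin [2]). That boosting forever can fail in one dimension goes back to Jiang; see [10]. Liang and Sur [14] analyze its limit for Gaussian features whose number grows with $n$. Consistent interpolating ensembles are known, built from partitions of unbounded complexity ([1] and [24]).

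The closest analogues of Theorem 2 are due to Rakhlin and Zhai [20] and to Haas, Holzmüller, von Luxburg and Steinwart [7]. They prove inconsistency in squared error for interpolants of minimal or nearly minimal Sobolev norm. Such functions cannot have narrow spikes, whereas a combination of rectangles can have a spike of any width at unit cost. This is why we need the exact power of the logarithm. Our final counting step resembles the description-length arguments of [9] and [15].

Several of our tools are borrowed. Riesz products of Haar functions in the plane were used by Halász [8], and by Temlyakov [23] in his proof of Talagrand's small ball inequality [22]. In higher dimensions their higher order terms are a well-known obstacle [3]. We need only random coefficients, so we can control those terms by a second-moment calculation of the kind used for multiplicative chaos [11], after combining several products in the manner of Méla [17]. Lemma 6 uses Maurey's sampling method [19], and is a version, accurate at the training points, of the entropy bounds of [4] and [5].

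**3. Mathematical considerations.** We first make our terms precise.

NOTATION. The feature space is $F=[0,1)^d$. The training pairs $(x_i,y_i)$, $1\le i\le n$, are independent copies of a pair $(x,y)$ in $F\times\{-1,1\}$. *Throughout, the law $\mu$ of $x$ has a density bounded by a constant $B$.* The Bayes error is $L^*$. We say that the classes *overlap* if $P(y=1\mid x)\notin\{0,\frac12,1\}$ with positive probability. The letters $c$ and $C$ denote positive constants, independent of $n$, which may change from line to line. Dependence on a parameter $\varepsilon$ is shown by a subscript.

DEFINITION. A *box of order $q$* is a product of $d$ intervals $[a,b)$, all but at most $q$ of which equal $[0,1)$. For a function $f$ on $F$, let $\|f\|$ be the infimum of the total variations of the signed measures $\nu$ on such boxes for which $f=\int 1_R\,d\nu(R)$.

DEFINITION. A family $\mathbf M$ of $\pm1$-valued *weak models*, closed under negation, has *order $q$* if there is a constant $K_0$ with the following properties. Each weak model is a linear combination of indicators of boxes of order $q$, and each such indicator is a linear combination of weak models. In both cases the combination can be chosen measurably, with absolute coefficients summing to at most $K_0$.

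Rectangles and their complements have order $d$. Trees of depth at most $k$, with splits of the form $x^{(j)}<u$, have order $q=\min(k,d)$. Indeed, each leaf is a box of order $q$. Conversely, such a box is a signed sum of $2^q$ orthants, each of which is a leaf of a tree of depth $q$. *From now on, $\mathbf M$ is a fixed family of order $q$, where $2\le q\le d$.*

DEFINITION. A *stochastic model* is a probability distribution on $\mathbf M$. Its score is $Y(x)=E\,M(x)$, and it classifies $x$ by the sign of $Y(x)$. Its *margin* is $\min_i y_iY(x_i)$. It is *uniform* if all the numbers $y_iY(x_i)$ are equal.

Finite weighted votes are included. Kleinberg's own notion of uniformity is stronger, since it is imposed separately on the weak models with each pair of coverage rates. His limiting classifier, built from a uniform collection of enrichment degree $e$, is a uniform model in our sense with margin at least $ce$. Our negative results therefore apply to it. Our existence results refer to the definition just given.

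Margins and norms are related in a simple way. If $f(x_i)=y_i$ for all $i$ and $\|f\|<r$, then $f/(K_0r)$ is the score of a uniform model with margin $1/(K_0r)$; any unused probability is split between a weak model and its negative. Conversely, a model with margin $\gamma>0$ gives a function $f=Y/\gamma$ with
$$y_if(x_i)\ge1\ \text{ for all } i,\qquad \|f\|\le K_0/\gamma. \tag{1}$$

Our first goal is to construct interpolating functions of small norm. Through Lemma 4 we work in $[0,1)^q$, and $C$ depends only on $q$.

NOTATION. A *shape* of level $\ell$ is a vector $\lambda$ of $q$ nonnegative integers with sum $\ell$. Let $\Lambda$ be the number of such shapes, so that $c\ell^{q-1}\le\Lambda\le(\ell+1)^{q-1}$. A *cell* of shape $\lambda$ is a product of dyadic intervals of lengths $2^{-\lambda_1},\dots,2^{-\lambda_q}$. Its Haar function $h_R$ is the product of the functions equal to $1$ on the left half of a side, $-1$ on the right half and $0$ elsewhere. Let $s(x,x')$ be the number of cells of level $\ell$ containing both $x$ and $x'$. Let $\ell+w(x,x')$ be the sum, over the coordinates, of the number of leading binary digits on which $x$ and $x'$ agree.

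We also use the full Haar basis. In one dimension, give the constant function *rank* 0, and give the Haar function of an interval of length $2^{-j}$ rank $j+1$. The rank of a tensor product is the sum of the ranks of its factors. Let $\Pi_L$ be the orthogonal projection on the span of the products of rank at most $L$. This span contains the indicators of all cells of level at most $L$.

LEMMA 1. (a) *If $w(x,x')<0$, then $s(x,x')=0$. If $w(x,x')=w\ge0$, then $s(x,x')\le\min(w+1,\ell+1)^{q-1}$. For fixed $x$, the set of $x'$ with $w(x,x')=w\ge 0$ has volume at most $C\ell^{q-1}(w+1)^{q-1}2^{-\ell-w}$.*

(b) *The rank $k$ part of the indicator of an orthant $\{u:u\le x\}$ has $L^1$ norm and squared $L^2$ norm at most $C(k+1)^{q-1}2^{-k}$. The kernel of $\Pi_L$ is bounded by $CL^{q-1}2^L$.*

PROOF. Let $a$ be the vector of numbers of common digits. The points share a cell of shape $\lambda$ exactly when $a-\lambda$ is nonnegative, and the entries of $a-\lambda$ sum to $w$. There are at most $(\ell+w+1)^{q-1}$ vectors $a$ with a given $w$, and each accounts for volume $2^{-\ell-w-q}$. This proves (a).

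There are at most $(k+1)^{q-1}$ vectors of ranks with sum $k$. The basis functions with one such vector have disjoint supports, of volume between $2^{-k}$ and $2^{q-k}$, on which they equal $\pm1$. An orthant is orthogonal to all but at most one of them, and its coefficient on that one is at most 1 in absolute value. Both parts of (b) follow. □

NOTATION. Write $J\rho(x)=\int_{u\le x}\rho(u)\,du$. Since $\{x:x\ge u\}$ is a box, $\|J\rho\|\le\int|\rho|$. Put $\omega=12^{q/2}2^\ell\Lambda^{-1/2}$. For a cell $R$ of level $\ell$ and shape $\lambda$, define the *tent*
$$T_R(x)=\omega Jh_R(x)=12^{q/2}\Lambda^{-1/2}\,1_R(x)\prod_{j=1}^q\operatorname{dist}(2^{\lambda_j}x^{(j)},\mathbb Z).$$
Thus $\sum_RT_R^2$ has integral 1.

We write $\|Z\|_\psi=\inf\{r:E\exp(Z^2/r^2)\le2\}$ for the sub-Gaussian norm. Suppose $Z_1,Z_2,\dots$ are finitely many independent centered variables with $\|Z_i\|_\psi\le r$, and $g_1,g_2,\dots$ are independent standard normal variables. Then, for every norm $\mathcal N$,
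$$E\,\mathcal N(Z)\le Cr\,E\,\mathcal N(g). \tag{2}$$
This standard fact follows by symmetrizing, coupling so that $|Z_i|\le Cr(1+|g_i|)$, and applying the contraction principle ([13], Chapter 4).

Direct representation of a random sum of tents costs about $2^\ell$. The next lemma saves a factor $\sqrt\ell$.

LEMMA 2. *Let $0<\varepsilon<\frac12$, and let $\ell$ be sufficiently large. To each vector $G=(G_R)$, indexed by the cells of level $\ell$, we can assign a function $f_G$ with the following properties. If the $G_R$ are independent standard normal variables, then $E\|f_G\|\le C_\varepsilon2^\ell/\sqrt\ell$ and, for each $x$,*
$$f_G(x)-\sum_RG_RT_R(x)=Z+Z',$$
*where $EZ=0$, $\|Z\|_\psi\le C\varepsilon$ and $E|Z'|\le\ell^{-q-1}$.*

PROOF. *Suppose first that $q\ge3$.* Let $r_\lambda=\sum G_Rh_R$, the sum being over the cells of shape $\lambda$. For fixed $u$, the values $r_\lambda(u)$ are independent standard normal variables. Put $b=\frac12\ell^{1-q/2}$, and expand
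$$\rho_z=\prod_\lambda(1+zbr_\lambda)=\sum_{p\ge0}z^pE_p,\qquad E_p=b^p\sum_{|S|=p}\ \prod_{\lambda\in S}r_\lambda .$$
For $0\le z\le1$ and standard normal $g$, we have $E|1+zbg|\le1+e^{-1/(2b^2)}\le1+e^{-2\ell}$. Hence $E|\rho_z(u)|\le2$.

Fix distinct numbers $z_0,\dots,z_{4q}$ in $[0,1]$. Choose $c_j$ so that, for $0\le p\le4q$, the sum $\sum_jc_jz_j^p$ is 1 if $p=1$ and 0 otherwise. Then
$$\rho=\sum_jc_j\rho_{z_j}=E_1+H,\qquad H=\sum_{p>4q}a_pE_p,\qquad |a_p|\le C.$$
We have $E|\rho(u)|\le C$ and $E|H(u)|\le C+b\sqrt\Lambda\le C\sqrt\ell$.

Let $L=\ell+\lceil(2q+1)\log_2\ell\rceil$. We claim that $\Pi_LH$ is small. Products over different sets $S$ are uncorrelated. Moreover, $Er_\lambda(u)r_\lambda(u')$ is $\pm1$ if $u$ and $u'$ share a cell of shape $\lambda$, and 0 otherwise. With $s=s(u,u')$, it follows that
$$|EH(u)H(u')|\le C\sum_{p>4q}\frac{(b^2s)^p}{p!}\le C(b^2s)^{4q}e^{b^2s}.$$
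By Lemma 1(a), when $w=w(u,u')\ge0$ we have both $b^2s\le(w+1)^{q-1}/\ell$ and $b^2s\le(w+1)/2$. Since $e^{1/2}<2$, summing over $w$ gives
$$\iint|EH(u)H(u')|\,du\,du'\le C\ell^{-4q}\ell^{q-1}2^{-\ell}.$$
Multiplying by the bound on the kernel of $\Pi_L$, we get $E\int(\Pi_LH)^2\le C/\ell$.

Now set $f_G=(\omega/b)J(\rho-\Pi_LH)$. Since $\omega/b\le C2^\ell/\sqrt\ell$, the norm bound holds. Since $(\omega/b)JE_1=\sum G_RT_R$, the error at $x$ is
$$\frac\omega b\int\bigl(1_{\{u\le x\}}-\Pi_L1_{\{u\le x\}}\bigr)H(u)\,du .$$
By Lemma 1(b), its expected absolute value is at most
$$C\frac{2^\ell}{\sqrt\ell}\cdot L^{q-1}2^{-L}\cdot\sqrt\ell\le C\ell^{-q-2}.$$
So we may take $Z=0$.

*Now suppose that $q=2$.* Choose $K\ge1$ with $E[g^2e^{|g|};|g|>K]\le\varepsilon^2$, and put $b=\varepsilon/K^2$. Let $G'_R=G_R1\{|G_R|\le K\}$, and let $r_j=\sum G'_Rh_R$ over the cells of shape $(j,\ell-j)$. Since $|br_j|\le\frac12$, the product
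$$\rho=\prod_{j=0}^\ell(1+br_j)=1+b\sum_jr_j+b^2\sum_{j<k}r_jr_k\prod_{j<i<k}(1+br_i)$$
is positive. Also $E\rho(u)=1$. Thus $f_G=(\omega/b)J(\rho-1)$ satisfies the norm bound.

On a cell $Q$ of shape $(k,\ell-j)$, the function $r_jr_k$ is a multiple of $h_Q$, and each $r_i$ with $j<i<k$ is constant. Furthermore, $Jh_Q$ vanishes outside $Q$. Applying $J$ to the $(j,k)$ term therefore gives a value at $x$ of size at most
$$b^2K^2(3/2)^{k-j}2^{-\ell-(k-j)}.$$
This value is $G'_R$ times a function of the coefficients of earlier shapes, where $R$ is the cell of shape $(k,\ell-k)$ containing $x$. After summing over $j<k$ and multiplying by $\omega/b$, we obtain martingale differences, indexed by $k$, which are bounded by $C\varepsilon/\sqrt\ell$. By Azuma's inequality their sum has sub-Gaussian norm at most $C\varepsilon$.

The remaining error is the symmetric variable $X=\sum(G'_R-G_R)T_R(x)$. It has at most $\ell+1$ nonzero terms, and $|T_R(x)|\le C/\sqrt\ell$. Our choice of $K$ gives $E\exp(t(G'_R-G_R))\le\exp(t^2\varepsilon^2)$ for $|t|\le1$. Hence $P(|X|>u)\le2\exp(-cu^2/\varepsilon^2)$ for $u\le\ell^{1/4}$. Add $X1\{|X|\le\ell^{1/4}\}$ to the martingale to form $Z$, and let $Z'$ be the rest of $X$. By the Cauchy–Schwarz inequality, $E|Z'|\le Ce^{-c\sqrt\ell}$. □

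We next use tents to fit random values approximately. By a *Gaussian sample of intensity $t$* we mean a Poisson process $\{x_i\}$ of intensity $t$ on $[0,1)^q$, carrying independent standard normal values $g_i$.

LEMMA 3. *Let $0<\varepsilon<\frac12$, and let $t$ be sufficiently large. For a Gaussian sample of intensity $t$, there is a randomized function $f$ with*
$$E\|f\|\le C_\varepsilon t(\log t)^{1/2-q},\qquad E\int|f|\le C\varepsilon,$$
*such that $g_i-f(x_i)=Z_i+Z_i'$. Here $E\sum_i|Z'_i|\le t(\log t)^{-q}$ and, conditionally on the points, each $Z_i$ is centered with $\|Z_i\|_\psi\le C\varepsilon$.*

PROOF. Let $\ell$ be the least level with $2^\ell\Lambda\ge t/\varepsilon^2$. Then $\ell$ is of order $\log t$, and $2^\ell/\sqrt\ell\le C_\varepsilon t(\log t)^{1/2-q}$. Put $\Gamma(x,x')=\sum_RT_R(x)T_R(x')$. Let $\Phi$ be the matrix $(T_R(x_i))$, and write $\Gamma$ also for the matrix $\Phi\Phi^{\mathsf T}$.

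Given the points, the vector
$$\xi=2\Phi^{\mathsf T}(I+\Gamma)^{-1}g$$
is Gaussian. The eigenvalues of its covariance have the form $4r/(1+r)^2\le1$. Let $\xi'$ be a conditionally independent centered Gaussian vector with covariance $I-\operatorname{Cov}\xi$. Then each of $\xi+\xi'$ and $\xi-\xi'$ has independent standard normal coordinates. Define
$$f=\tfrac12(f_{\xi+\xi'}+f_{\xi-\xi'}).$$
Lemma 2 bounds $E\|f\|$, and shows that $f$ differs from $\sum\xi_RT_R$ by errors of the permitted kind. It remains to examine $\sum\xi_RT_R$.

We have $0\le\Gamma(x,x')\le Cs(x,x')/\Lambda$. By Lemma 1(a), for each fixed $x$,
$$E\sum_j\Gamma(x,x_j)^2\le\frac{Ct}{2^\ell\Lambda}\le C\varepsilon^2. \tag{3}$$
The conditional variance of $\sum\xi_RT_R(x)$ is at most $4\sum_j\Gamma(x,x_j)^2$. This gives the bound on $E\int|f|$.

The residual $g-\Phi\xi=(I-\Gamma)(I+\Gamma)^{-1}g$ is conditionally Gaussian. The variance of its $i$th coordinate is at most 1, and is also at most
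$$v_i=(1-\Gamma(x_i,x_i))^2+\sum_{j\ne i}\Gamma(x_i,x_j)^2 .$$
Assign that coordinate to $Z_i$ if $v_i\le C\varepsilon^2$, and to $Z_i'$ otherwise. It suffices to show that the expected number of points of the second kind is at most $te^{-c\sqrt\ell}$. By the Palm formula, we may take $x_i=x$ to be uniform and the other points to be an independent Poisson process.

The variable $\Gamma(x,x)$ has mean 1. Changing the $j$th binary digit of the $k$th coordinate of $x$ changes the term of shape $\lambda$ by at most $C2^{\lambda_k-j}/\Lambda$ if $\lambda_k<j$, and not at all otherwise. At most $(\ell+1)^{q-2}$ shapes have a given value of $\lambda_k$. The total change is thus at most $(C/\ell)\min(1,2^{\ell-j})$. By the bounded differences inequality, $P(|\Gamma(x,x)-1|>\varepsilon)\le2e^{-c\varepsilon^2\ell}$.

By Lemma 1(a), the probability that some other point has $w(x,x_j)>\sqrt\ell$ is at most $e^{-c\sqrt\ell}$. Every remaining point has $\Gamma(x,x_j)^2\le C/\ell$. By (3) and Chernoff's bound, the sum of these terms exceeds a suitable $C\varepsilon^2$ with probability at most $e^{-c\varepsilon^2\ell}$. □

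We cannot simply apply Lemma 3 again to the residuals, because they are dependent. However, a thin slab of the cube is an affine copy of the whole cube. If we first work within slabs in one direction, the residuals within a slab in another direction will be independent.

For $\kappa\ge0$, let $\mathcal N_\kappa(v)$ be the infimum of $\|f\|+\kappa\int|f|$ over the functions with $f(x_i)=v_i$ for all $i$. This is a norm. Using tiny boxes, we see that
$$\mathcal N_\kappa(v)\le\sum_i|v_i|. \tag{4}$$
Let $W(t,\kappa)=E\,\mathcal N_\kappa(g)$ for a Gaussian sample of intensity $t$.

LEMMA 4. *For every $\varepsilon>0$, all $t\ge2$ and all $\kappa\ge0$,*
$$W(t,\kappa)\le C_\varepsilon t(\log t)^{1/2-q}+\varepsilon\kappa .$$

PROOF. Let $Q=\lceil t^{2/3}\rceil$. Cut the cube into $Q$ equal *columns* by the first coordinate, and into $Q$ equal *rows* by the second. Each rescales to a cube with intensity $t/Q$. Transplanting a function from that cube, and extending it by zero, does not increase its norm and divides its integral by $Q$.

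Apply Lemma 3 independently in each column, and add the resulting functions. The expected number of points which share both row and column with some other point is at most $t^2/Q^2\le t^{2/3}$. For these points, transfer $Z_i$ to $Z'_i$. Bound the cost of $Z'$ by (4).

Given all the points, the remaining $Z_i$ in any one row come from distinct columns, and so are independent. We may therefore apply (2) in each row. For $t\ge t_0(\varepsilon)$ this yields
$$W(t,\kappa)\le C_\varepsilon t(\log t)^{1/2-q}+C_1\varepsilon\kappa+C_1\varepsilon\,Q\,W(t/Q,\kappa/Q),$$
where $C_1$ does not depend on $\varepsilon$.

We may assume that $4^qC_1\varepsilon\le\frac12$, and that $t/Q\ge\max(2,t^{1/4})$ for $t\ge t_0$. For $2\le t\le t_0$, inequality (4) gives $W(t,\kappa)\le t$. Induction on $\lceil t\rceil$ now gives $W(t,\kappa)\le At(\log t)^{1/2-q}+2C_1\varepsilon\kappa$, provided $A$ is large enough in terms of $\varepsilon$. Renaming $\varepsilon$ completes the proof. □

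We now return to $F$ and to the actual training set.

LEMMA 5. *For every $\varepsilon>0$, whatever the conditional law of the labels, there is with probability tending to 1 a function $f$ such that $f(x_i)=y_i$ for all $i$, $\|f\|\le C_\varepsilon/\gamma_n$ and $\int|f|\le\varepsilon$.*

PROOF. We use only the first $q$ coordinates. With probability tending to 1, the training set is contained in a sample whose size is Poisson with mean $2n$. For each label, that sample has intensity at most $2Bn$. It can therefore be enlarged to a Poisson process of intensity $t=4Bn$ carrying independent fair signs, and it suffices to interpolate these signs.

Cut the cube into $\lceil\sqrt t\rceil$ columns and interpolate in each separately. By (2) and Lemma 4, the sum of the costs has mean at most $A/\gamma_n+C\varepsilon\kappa$, where $A$ depends on $\varepsilon$. The costs are independent, and by (4) each is at most the number of points in its column. Their sum thus has variance $O(n^{3/2})=o(\gamma_n^{-2})$.

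Take $\kappa=A/(\varepsilon\gamma_n)$. By Chebyshev's inequality, with probability tending to 1 there is an interpolant with $\|f\|+\kappa\int|f|\le CA/\gamma_n$. In particular $\int|f|\le C\varepsilon$, and we rename $\varepsilon$. □

Our second goal is to show that all functions of this norm have short descriptions. What matters below is that the length of the description grows linearly in $D$, while the exceptional set shrinks exponentially in $D^2$.

LEMMA 6. *There are positive constants $C_2$ and $c_2$, depending only on $d$ and $B$, with the following property. Fix $A,D>0$ and $K\ge1$, and put*
$$\theta=21\exp\bigl(-c_2D^2/(KA^2)\bigr).$$
*For large $n$ there is a nonrandom list of at most $e^{C_2Dn}$ pairs $(g,S)$, each consisting of a function and a subset of $F$, such that the following holds with probability tending to 1. For every $f$ with $\|f\|\le A/\gamma_n$, some pair on the list satisfies:*

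(a) *at most $n/K$ training points lie outside $S$;*

(b) *the set $\{x\in S:|f(x)-g(x)|\ge\frac12\}$ has $\mu$-measure at most $\theta$ and contains at most $\theta n$ training points.*

PROOF. In this proof $C$ and $c$ depend only on $d$ and $B$. Put $N=\log n$, $m=\lceil Dn/N\rceil$ and $v=2^{q+1}A/(m\gamma_n)$. An *atom* is plus or minus the indicator of a set $\{x:x^{(j)}<u_j\text{ for }j\in H\}$, where $H$ is a set of $q$ coordinates. Each $f$ in question is $mv$ times the expectation of a random atom.

We first move the thresholds to a dyadic grid of spacing between $n^{-3}/2$ and $n^{-3}$. With probability tending to 1, no grid interval in any coordinate contains two training points. Each threshold can then be moved to an adjacent grid value without affecting any training point. The resulting function $\bar f$ equals $f$ at the training points, and $\int|f-\bar f|\,d\mu=O(n^{-2})$. There are at most $n^C$ grid atoms.

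The binary expansions of its thresholds divide the support of a grid atom into disjoint cells in the coordinates $H$, at most one of each shape. Let $L$ be the least integer with $2^LN^{q-1}\ge Dn$. Call the part of the atom on the cells of level at most $L$ its *head*, and the rest its *tail*. A tail is supported on a set of volume at most $CN^{q-1}2^{-L}$. Put
$$\tau=\frac{CN^{2q-2}}{Dn},$$
with $C$ so large that each such support has volume at most $\tau$ and $\mu$-measure at most $\tau/2$. Since $q\ge2$, we have $n\tau/\log n\to\infty$. By Chernoff's bound and a union bound, with probability tending to 1 every tail covers at most $n\tau$ training points. We note that
$$\sigma^2:=v^2m\tau\le CA^2/D^2,\qquad v\to0,\qquad m\tau\to\infty .$$

Now fix a training set for which both of these events occur, and fix $f$. Draw $m$ grid atoms independently from the distribution representing $\bar f$, and let $\hat f$ be $v$ times their sum. Let $S$ be the set of points covered by at most $Km\tau$ of the sampled tails. Counting incidences gives (a). Write
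$$\bar f-\hat f=\sum_HU_H+\Delta,$$
where $U_H$ is the sampling error from the heads of atoms with coordinate set $H$, and $\Delta$ is the sampling error from the tails.

We will record each $U_H$ approximately. Expand it as $\sum u_\phi\phi$ in the Haar functions $\phi$ of rank at most $L$ in the coordinates $H$. By Lemma 1(b) and the bound on the tails, the rank $k$ part of a head has squared $L^2$ norm at most $C2^{L-k}\tau$. The rank $k$ part of $U_H$ therefore has expected squared $L^2$ norm at most $C2^{L-k}\sigma^2$. There are at most $CN^{q-1}2^k$ functions of rank $k$, each with support of volume at least $2^{-k}$. By the Cauchy–Schwarz inequality,
$$E\sum_{\operatorname{rank}\phi=k}|u_\phi|\le C\sigma N^{(q-1)/2}2^{(L+k)/2}.$$
Round each coefficient of rank $k$, independently and without bias, to an adjacent multiple $z_\phi\eta_k$ of
$$\eta_k=\sigma N^{-(q-1)/2}2^{-(L-k)/4}.$$
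Let $g$ be $\hat f$ plus the rounded expansions. Summing over $k$ and $H$, we find that
$$E\sum|z_\phi|\le CN^{q-1}2^L\sum_{k\le L}2^{-(L-k)/4}\le C_3Dn .$$

The list consists of all pairs $(g,S)$ obtained from $m$ grid atoms and an integer vector $z$ with $\sum|z_\phi|\le4C_3Dn$. There are at most $n^{Cm}\le e^{CDn}$ choices for the atoms. The vector $z$ has at most $CDn$ coordinates, so there are at most $e^{CDn}$ choices for it as well.

Finally, call $x$ *bad* if $x\in S$ and $|\bar f(x)-g(x)|>\frac14$. Fix any $x$. If the expected number of sampled tails covering $x$ exceeds $2Km\tau$, then $P(x\in S)\le e^{-Km\tau/4}\to0$. Otherwise $\Delta(x)$ is a sum of independent centered terms bounded by $2v$, with variance at most $2K\sigma^2$. Bernstein's inequality then gives
$$P(|\Delta(x)|>\tfrac18)\le2\exp\bigl(-c/(K\sigma^2+v)\bigr).$$
Given the atoms, the rounding error at $x$ is a sum of independent centered terms whose squared ranges add up to at most $C\sum_kN^{q-1}\eta_k^2\le C\sigma^2$. By Hoeffding's inequality, it exceeds $\frac18$ in absolute value with probability at most $2e^{-c/\sigma^2}$.

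Thus, for suitable $c_2$ and large $n$, every $x$ is bad with probability at most $5\theta/21$. Three applications of Markov's inequality, each failing with probability at most $\frac14$, give an outcome for which $(g,S)$ is on the list and the bad set has both $\mu$-measure and empirical measure at most $20\theta/21$. Since $\mu\{|f-\bar f|\ge\frac14\}=O(n^{-2})$, this proves (b). □

We can now determine the best margin.

THEOREM 1. *Suppose the features have a bounded density, $\mathbf M$ has order $q\ge2$ and $L^*>0$. There are constants $0<c<C$ such that, with probability tending to 1, some uniform stochastic model has margin at least $c\gamma_n$, and no stochastic model has margin greater than $C\gamma_n$.*

PROOF. The first assertion follows from Lemma 5. For the second, choose $0<\zeta<L^*/4$ with $\zeta<2(L^*-2\zeta)^2$. In Lemma 6 take $D=\zeta/C_2$ and $K=1/\zeta$, and take $A$ so small that $\theta\le\zeta$.

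Suppose some model has margin at least $K_0\gamma_n/A$. By (1), the sign of some $g$ on the list then makes at most $2\zeta n$ training errors. But a fixed classifier errs on the training pairs independently, each time with probability at least $L^*$. By Hoeffding's inequality, the probability that such a $g$ is on the list is at most $\exp(\zeta n-2(L^*-2\zeta)^2n)$, which tends to 0. □

Our main result concerns the test error at this margin.

THEOREM 2. *Suppose the features have a bounded density, $\mathbf M$ has order $q\ge2$ and the classes overlap. There is a constant $C$, depending on the distribution and on $\mathbf M$, such that the following holds for each $0<a\le1$. With probability tending to 1, every stochastic model with margin at least $a\gamma_n$ has test error at least*
$$L^*+e^{-C/a^2}.$$
*In particular, any method whose margin is at least a fixed fraction of the best margin, or of the best margin of a uniform model, is inconsistent.*

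PROOF. Interchanging the classes if necessary, choose $\eta>0$ and a set $\Omega$ of positive measure on which $\eta\le P(y=-1\mid x)\le\frac12-\eta$. Put $p=\eta\mu(\Omega)/2$. With probability tending to 1, at least $pn$ training points lie in $\Omega$ and have label $-1$.

Apply Lemma 6 with $A=K_0/a$, $K=4/p$ and $D=D_0/a^2$, and put
$$\delta=\exp\bigl(-2(C_2D+1)/p\bigr).$$
The exponent in $\theta$ is proportional to $D_0^2/a^2$, while that in $\delta$ is at most a constant times $D_0/a^2$ when $D_0\ge1$. We may therefore choose $D_0$, independently of $a$, so that $\theta\le\min(p/4,\delta/2)$.

With each pair on the list, associate the set $E=\{x\in\Omega\cap S:g(x)<-\frac12\}$. A fixed set of measure less than $\delta$ contains at least $pn/2$ training points with probability at most $2^n\delta^{pn/2}$. By a union bound, except with probability $(2/e)^n$, each of our sets $E$ which contains that many training points has $\mu(E)\ge\delta$.

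Now take any model with margin at least $a\gamma_n$. Form $f$ as in (1), and let $(g,S)$ be its pair. We have $f\le-1$ at the negative training points in $\Omega$. So at least $pn-n/K-\theta n\ge pn/2$ of them belong to $E$, and hence $\mu(E)\ge\delta$. By (b), $f<0$ on a subset of $E$ of measure at least $\delta-\theta\ge\delta/2$. On this subset the model disagrees with the Bayes rule, at a conditional cost of at least $2\eta$. Its excess error is thus at least $\eta\delta\ge e^{-C/a^2}$. The last assertion follows from Theorem 1. □

When the weak models can combine all the features, the excess must be allowed to vanish as $a$ tends to 0.

THEOREM 3. *Suppose the features have a bounded density and $\mathbf M$ has order $q=d\ge2$. For each $\varepsilon>0$ there is an $a>0$ such that, with probability tending to 1, some uniform stochastic model has margin at least $a\gamma_n$ and test error at most $L^*+\varepsilon$.*

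PROOF. Choose a $\pm1$-valued rule $f_0$, constant on the cells of a finite grid, with error at most $L^*+\varepsilon/2$. Its norm is finite. Use Lemma 5 to find $f_1$ interpolating the labels $y_i$ and $f_2$ interpolating the labels $f_0(x_i)$, with $\int|f_j|\le\varepsilon/(4B)$ for $j=1,2$. Then $f=f_0+f_1-f_2$ interpolates the $y_i$ and has norm at most $C_\varepsilon/\gamma_n$. Its sign agrees with $f_0$ except where $|f_1-f_2|\ge1$, and this set has $\mu$-measure at most $\varepsilon/2$. □

Theorem 3 is an existence statement, since $f_0$ was chosen with knowledge of the distribution.

Let us finally turn to AdaBoost. At round $t$ it places weights on the training points and chooses a weak model, whose weighted correlation $e_t$ with the labels is called its *edge*. That model receives the vote $\operatorname{artanh}e_t$. Theorem 5 of [21] states that, after $T$ rounds, the fraction of training points with normalized margin at most $r$ is no more than
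$$\prod_{t=1}^T\exp(r\operatorname{artanh}e_t)\sqrt{1-e_t^2}. \tag{5}$$

THEOREM 4. *Under the hypotheses of Theorem 2, suppose that AdaBoost always chooses a member of $\mathbf M$ whose edge is at least a fixed positive fraction of the largest edge available. Then there is a $\delta>0$ such that, with probability tending to 1, its test error is at least $L^*+\delta$ at every round $T\ge n^2$.*

PROOF. Under any weights, the average edge of the weak models in the stochastic model of Theorem 1 is at least its margin. Hence $e_t\ge\rho$ for all $t$, where $\rho=c\gamma_n$ for a suitable $c>0$. Take $r=\rho/4$. Each factor in (5) is decreasing in $e_t$ for $e_t>r$, and so is at most $e^{-\rho^2/5}$ once $\rho\le\frac12$. Since $n^2\rho^2=c^2(\log n)^{2q-1}$, the product is less than $1/n$ for large $n$ and all $T\ge n^2$. The margin therefore exceeds $\rho/4$ at all these rounds, and Theorem 2 applies to all of them at once. □

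For trees of depth at least $d$, early stopping is consistent [2]. In that case Theorem 4 shows that continued training raises the test error.

**4. A geometric interpretation of the margin.** Each box determines a vector of zeros and ones, listing the training points it covers. Let $P$ be the convex hull of these vectors and their negatives. Up to the constant $K_0$, a uniform model of margin $\gamma$ exists when $\gamma(y_1,\dots,y_n)$ belongs to $P$. For $q=d\ge2$ and uniformly distributed points with fair labels, Lemma 5 thus says that $P$ typically contains most vertices of the cube $[-c\gamma_n,c\gamma_n]^n$.

This has a consequence in discrepancy theory. Choose a point set for which $P$ contains at least half of the vertices. By the Sauer–Shelah lemma, these vertices take every sign pattern on some subset $X$ of $\lfloor n/2\rfloor$ points. Given any coloring $\chi$ of $X$ by $\pm1$, there is then a function $f$ of norm at most $1/(c\gamma_n)$ which equals $\chi$ on $X$. Hence
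$$\lfloor n/2\rfloor=\sum_{x\in X}\chi(x)f(x)\le\|f\|\,\max_R\Bigl|\sum_{x\in X\cap R}\chi(x)\Bigr|.$$
In other words, however $X$ is divided into two parts, the numbers of points of the two parts in some box differ by at least $c(\log n)^{d-1/2}$.

Determining the largest such unavoidable difference is Tusnády's problem. The bound just obtained matches Nikolov's upper bound [18], and exceeds the lower bound of order $(\log n)^{d-1}$ in [16]. We make no claim of priority for this by-product. In the language of [12], it limits how nearly indiscernible by rectangles the two halves of a point set can be made. The same power of the logarithm thus governs both that limit and the margin at which a vote of rectangles must overtrain.

## REFERENCES

[1] ARNOULD, L., BOYER, C. and SCORNET, E. (2023). Is interpolation benign for random forest regression? In *Proceedings of AISTATS 2023*.

[2] BARTLETT, P. L. and TRASKIN, M. (2007). AdaBoost is consistent. *J. Mach. Learn. Res.* **8** 2347–2368.

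[3] BILYK, D., LACEY, M. T. and VAGHARSHAKYAN, A. (2008). On the small ball inequality in all dimensions. *J. Funct. Anal.* **254** 2470–2502.

[4] BLEI, R., GAO, F. and LI, W. V. (2007). Metric entropy of high dimensional distributions. *Proc. Amer. Math. Soc.* **135** 4009–4018.

[5] DUNKER, T., KÜHN, T., LIFSHITS, M. and LINDE, W. (1999). Metric entropy of integration operators and small ball probabilities for the Brownian sheet. *J. Approx. Theory* **101** 63–77.

[6] FREUND, Y. and SCHAPIRE, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. System Sci.* **55** 119–139.

[7] HAAS, M., HOLZMÜLLER, D., VON LUXBURG, U. and STEINWART, I. (2023). Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. In *Advances in Neural Information Processing Systems* **36**.

[8] HALÁSZ, G. (1981). On Roth's method in the theory of irregularities of point distributions. In *Recent Progress in Analytic Number Theory* **2** 79–94. Academic Press, London.

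[9] HAREL, I., HOZA, W. M., VARDI, G., EVRON, I., SREBRO, N. and SOUDRY, D. (2024). Provable tempered overfitting of minimal nets and typical nets. arXiv:2410.19092.

[10] JIANG, W. (2002). On weak base hypotheses and their implications for boosting regression and classification. *Ann. Statist.* **30** 51–73.

[11] KAHANE, J.-P. (1985). Sur le chaos multiplicatif. *Ann. Sci. Math. Québec* **9** 105–150.

[12] KLEINBERG, E. M. (1996). An overtraining-resistant stochastic modeling method for pattern recognition. *Ann. Statist.* **24** 2319–2349.

[13] LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

[14] LIANG, T. and SUR, P. (2022). A precise high-dimensional asymptotic theory for boosting and minimum-$\ell_1$-norm interpolated classifiers. *Ann. Statist.* **50** 1669–1695.

[15] MANOJ, N. S. and SREBRO, N. (2023). Shortest program interpolation learning. In *Proceedings of COLT 2023*.

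[16] MATOUŠEK, J., NIKOLOV, A. and TALWAR, K. (2020). Factorization norms and hereditary discrepancy. *Int. Math. Res. Not.* **2020** 751–780.

[17] MÉLA, J.-F. (1982). Mesures $\varepsilon$-idempotentes de norme bornée. *Studia Math.* **72** 131–149.

[18] NIKOLOV, A. (2017). Tighter bounds for the discrepancy of boxes and polytopes. *Mathematika* **63** 1091–1113.

[19] PISIER, G. (1981). Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'Analyse Fonctionnelle 1980–1981*. École Polytechnique, Palaiseau.

[20] RAKHLIN, A. and ZHAI, X. (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. In *Proceedings of COLT 2019*.

[21] SCHAPIRE, R. E., FREUND, Y., BARTLETT, P. and LEE, W. S. (1998). Boosting the margin: a new explanation for the effectiveness of voting methods. *Ann. Statist.* **26** 1651–1686.

[22] TALAGRAND, M. (1994). The small ball problem for the Brownian sheet. *Ann. Probab.* **22** 1331–1354.

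[23] TEMLYAKOV, V. N. (1995). An inequality for trigonometric polynomials and its application for estimating the entropy numbers. *J. Complexity* **11** 293–307.

[24] WANG, Y. and SCOTT, C. D. (2022). Consistent interpolating ensembles via the manifold-Hilbert kernel. arXiv:2205.09342.

[25] WYNER, A. J., OLSON, M., BLEICH, J. and MEASE, D. (2017). Explaining the success of AdaBoost and random forests as interpolating classifiers. *J. Mach. Learn. Res.* **18**(48) 1–33.
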